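# Offline Reinforcement Learning in √H Rounds with Two-Sided Episodic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) improves on its data by stitching trajectories together. It pays for this with a chain of bootstrapped regressions about as long as the horizon $H$. Episodic memory was introduced to shorten the chain, but its guarantees help mainly when the logged trajectories are already good. In this paper, we determine how much memory can help in general. We propose Two-sided Episodic Memory (TEM), which regresses on sums over both the future and the past of a trajectory. In any stochastic MDP with a Markov behavior policy, TEM comes within $\varepsilon$ of every policy of concentrability $C$ after $O(\sqrt{CH\log H}/\varepsilon)$ regressions. These need only be accurate on the data distribution. We prove that the square root is optimal for in-sample regression algorithms, up to logarithmic factors. We also prove that all such algorithms whose targets read only the future, including existing episodic-memory backups, need nearly $H$ rounds. More generally, a two-sided memory of length $n$ shortens the chain by a factor of $\sqrt n$, up to logarithms.

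## 1 Introduction

Many offline RL algorithms are sequences of supervised problems. Each round builds targets from the logged data and earlier fits, then fits a new function to them. One-step methods move information by one transition per round, so a task of horizon $H$ takes about $H$ rounds. This depth is widely regarded as an obstacle to scaling offline RL (Park et al., 2025; Jeon & Lee, 2026; Xu et al., 2026).

Value-based Episodic Memory (VEM; Ma et al., 2021) attacks the obstacle without leaving the dataset. It evaluates values only at logged states, and takes a maximum along each stored trajectory to propagate rewards faster. Its analysis promises a large speed-up for expert data and little for random data. The case that motivates offline RL lies between these. The data cover a good policy, but no trajectory follows it for more than a few steps. Since the good policy must then be assembled from order $H$ pieces, one might expect order $H$ rounds to be unavoidable.

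We show that about $\sqrt H$ rounds suffice. The occupancy ratio of a policy is the regression of a *sum* over the past of a trajectory, whereas importance sampling uses a product. That sum is a martingale, so it grows like $\sqrt H$. Policy optimization becomes a linear problem whose only constraint is nonnegativity of the ratio, and a maximum along each trajectory enforces this constraint.

We make three contributions. First, we introduce TEM and bound its number of rounds by $O(\sqrt{\mathcal E\log H}/\varepsilon)$, where $\mathcal E\le CH$ measures how much stitching the comparator policy needs. Second, we prove a lower bound that matches in both $\mathcal E$ and $\varepsilon$, up to logarithms and until the bound reaches $H$. Third, we identify what the speed-up depends on. For constant concentrability and accuracy, and inverse-polynomial regression error, the answer is as follows.

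| What a regression target may read | Rounds necessary and sufficient |
|---|---|
| One transition | $\tilde\Theta(H)$ |
| The whole future, as in VEM and multi-step returns | $\tilde\Theta(H)$ |
| $n$ steps of past and future | $\tilde\Theta(H/\sqrt n)$ |
| The whole trajectory | $\tilde\Theta(\sqrt H)$ |

## 2 Background

### 2.1 Preliminaries

We work with an MDP with finite state and action sets, of arbitrary size. An episode is $z_1,\dots,z_T$, where $z_t=(s_t,a_t)$. We treat two settings together, with $H\ge2$.

- **Finite horizon:** the state records the time step, and $T\le H$.
- **Discounted:** the episode ends after each step with probability $1-\gamma$, and $H=1/(1-\gamma)$.

Rewards $r(s,a)\ge0$ are scaled so that $Q^\pi\le1$ for every policy. This allows both sparse and dense rewards. The expected total reward is $J(\pi)$.

Data are episodes of an unknown Markov behavior policy $\mu$, and $\mathbb E$ denotes expectation over such an episode. Let $d^\pi(z)=\sum_t\Pr_\pi(z_t=z)$ and $d=d^\mu$. For functions on the support of $d$, put
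$$\langle f,g\rangle=\mathbb E\sum_{t=1}^T f(z_t)g(z_t),\qquad \|f\|^2=\langle f,f\rangle .$$
The map $(\Pi f)(s,a)=f(s,a)-\sum_{a'}\mu(a'|s)f(s,a')$ is an orthogonal projection. We call $f$ *centered* if $\Pi f=f$.

A policy $\pi$ is *covered* if $d^\pi$ vanishes wherever $d$ does. Its occupancy ratio is $w^\pi=d^\pi/d$, and its concentrability is $C^\pi=\max w^\pi$. Note that $J(\pi)=\langle w^\pi,r\rangle$.

### 2.2 Regression-based Offline Reinforcement Learning Methods

Given targets $Y_1,\dots,Y_T$ computed from an episode, let $\mathrm{Reg}[Y_t\mid z]$ be the function $f$ that minimizes $\mathbb E\sum_t(f(z_t)-Y_t)^2$. Define $\mathrm{Reg}[Y_t\mid s]$ in the same way, with functions of the state.

**Definition 1.** An *in-sample regression algorithm* with tolerance $\eta$ runs in rounds.

- In each round it requests any finite number of regressions. Each target $Y_t\in[-1,1]$ is an arbitrary function of $t$, the episode with its rewards, and the values of earlier rounds' fits at the states of that episode, for all actions.
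- Each answer is within $\eta$ of the exact regression function at every point.
- It may also request scalar averages $\mathbb E[Y]$ of such targets, answered within $\eta$. Their total number is bounded in advance, independently of the number of states. Later requests may depend on these scalars and on internal randomness.
- Its final policy at $s$ depends on $s$, the fitted values at $s$, the scalars and the randomness.

The algorithm is *future-only* if each regression target $Y_t$ reads only steps $h\ge t$. It has *window $n$* if each reads only steps with $|h-t|\le n$.

Fitted Q-iteration, $n$-step and $\lambda$-returns, Retrace, and weighted behavior cloning are future-only algorithms, once their targets are rescaled. So is VEM, because its gradient expectile update is a least-squares regression and its memory reads only later steps. The definition excludes planning in a learned model, since fits are evaluated only along episodes of the data.

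## 3 Method

TEM has three parts: a linear description of all occupancy ratios, a way to turn a signed ratio into a policy, and an iteration that optimizes the ratio. All proofs are in Appendix A.

Our upper bounds need less accuracy than Definition 1 supplies. We write $\hat f\approx f$ when $\|\hat f-f\|\le\sqrt H\,\eta$. This is a root-mean-square error of $\eta$ per step, on the data distribution.

### 3.1 Additive Occupancy Ratios

An episode can be summed in two directions:
$$Gf=\mathrm{Reg}\Big[\sum_{h\ge t}f(z_h)\,\Big|\,z\Big],\qquad G^*f=\mathrm{Reg}\Big[\sum_{h\le t}f(z_h)\,\Big|\,z\Big].$$
The first is the behavior $Q$-function for the reward $f$. The second is its adjoint, because $\langle f,Gg\rangle$ and $\langle G^*f,g\rangle$ both equal $\mathbb E\sum_{h\le t}f(z_h)g(z_t)$. For centered $x$, define the *signed ratio*
$$w_x=1+G^*x .$$

**Lemma 1.** Every covered policy satisfies $w^\pi=w_x$ with $x=\Pi w^\pi$.

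We call the squared norm of this $x$ the *stitching energy*:
$$\mathcal E(\pi)=\|\Pi w^\pi\|^2=\sum_s\frac{d^\pi(s)^2}{d(s)}\,\chi^2\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big)\le C^\pi H .$$
If $\pi$ differs from $\mu$ on only $m$ steps in expectation, then $\mathcal E(\pi)\le C^\pi m$.

### 3.2 Memory-Based Repair

A signed ratio can be negative, so it need not belong to a policy. We repair an estimate $\hat w$ by adding the largest deficit seen so far along the episode:
$$m_0=0,\qquad m_t=\max\{m_{t-1},-\hat w(z_t)\},\qquad W_t=\hat w(z_t)+m_t\ge0. \tag{1}$$
We then clone the data with weights $W_t$. Precisely, let $\phi_a=\mathrm{Reg}[W_t\mathbf 1\{a_t=a\}\mid s]$. Fit functions $\hat\phi_a\ge0$ and set
$$\hat\pi(a|s)\propto\hat\phi_a(s),\qquad\text{where}\quad \sum_s d(s)\sum_a|\hat\phi_a(s)-\phi_a(s)|\le H\eta. \tag{2}$$
The policy is arbitrary at states where all $\hat\phi_a$ vanish or $d(s)=0$.

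**Lemma 2.** Let $x$ be centered, and let $\hat w=w_x+G^*e_1+e_2$ with $\|e_1\|,\|e_2\|\le\sqrt H\eta$. Then
$$J(\hat\pi)\ge\langle w_x,r\rangle-\mathbb E[m_T]-3H\eta .$$

Thus an episode is charged once, for its worst deficit, however many of its steps have negative weight.

### 3.3 Two-Sided Planning

TEM maximizes the bound of Lemma 2. It gives a reward bonus to the steps of each episode where the ratio is most negative.

**Algorithm 1 (TEM).** Choose $\lambda>0$ and $K\ge1$. Set $\beta=\lambda K/50$, $u^0=0$ and $\hat w^0=1$. For $k=1,\dots,K$:

1. Let $f^k=\hat w^{k-1}+\sum_{i=1}^{k-1}\hat w^i$. Fit the bonus
$$\hat b^k\approx\mathrm{Reg}[p^k_t\mid z],\qquad p_t^k=\frac{e^{-\beta f^k(z_t)}}{1+\sum_{h=1}^Te^{-\beta f^k(z_h)}} .$$
2. Fit $\hat Q^k\approx G(r+\hat b^k)$, and set $u^k=(Ku^{k-1}+\hat Q^k/\lambda)/(K+1)$.
3. Fit the baseline $\hat v^k\approx\mathrm{Reg}[u^k(z_t)\mid s]$.
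4. Fit the sum of past advantages, $\hat w^k\approx1+G^*(u^k-\hat v^k)$.

Return the policy given by (1) and (2) for $\hat w=\frac1K\sum_{k=1}^K\hat w^k$.

The algorithm uses $4K+1$ rounds. It needs no behavior probabilities, dynamics model, confidence sets or maximization over actions.

## 4 Theoretical Analysis

We first prove the convergence rate of TEM and extend it to shorter memories. We then show that these rates are optimal and describe the example that explains them.

### 4.1 Convergence of Two-Sided Episodic Memory

The rate comes from a maximal inequality with no dependence on the horizon. Write $\|f\|_{\max}=(\mathbb E\max_t f(z_t)^2)^{1/2}$.

**Lemma 3.** For centered $x$, we have $\|G^*x\|_{\max}\le5\|x\|$. For arbitrary $f$, we have $\|G^*f\|_{\max}\le6\sqrt H\|f\|$ and $\|\Pi Gf\|\le2\sqrt H\|f\|$.

So the penalty in Lemma 2 is $5$-Lipschitz in $x$, while the comparator lies at distance $\sqrt{\mathcal E(\pi)}$ from the starting point.

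**Theorem 1.** Let $\delta=H\eta$. Simultaneously for all covered policies $\pi$, the output of TEM satisfies
$$J(\pi)-J(\hat\pi)\le\lambda\,\mathcal E(\pi)+\frac{50\log(H+1)}{\lambda K^2}+\Big(\frac5\lambda+4\lambda K\Big)\delta^2+10\delta .$$

**Corollary 1.** Let $\mathcal E\ge1$ and $0<\varepsilon\le1$. Take
$$\lambda=\frac{\varepsilon}{4\mathcal E},\qquad K=\Big\lceil\frac{30\sqrt{\mathcal E\log(H+1)}}{\varepsilon}\Big\rceil,\qquad \eta\le\frac{\varepsilon}{40H\sqrt{\mathcal E\log(H+1)}} .$$
Then $J(\hat\pi)\ge J(\pi)-\varepsilon$ for all covered $\pi$ with $\mathcal E(\pi)\le\mathcal E$. In particular, $O(\sqrt{CH\log H}/\varepsilon)$ rounds suffice to compete with every policy of concentrability at most $C$.

**Remark 1.** The parameter $\lambda$ plays the role of the expectile level in VEM. Large $\lambda$ gives behavior cloning, and small $\lambda$ competes with all covered policies. The first three terms of Theorem 1 quantify the trade-off among bias, convergence speed and sensitivity to error. Deterministic dynamics are not required.

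**Remark 2.** The speed-up needs only polynomial precision. In the finite-horizon setting, clip each fit to the range of its targets. Then $\hat b^k\in[0,1]$, $u^k\in[0,2H/\lambda]$, and all targets are $O(H+H^2/\lambda)$. After rescaling, TEM satisfies Definition 1 with tolerance inverse-polynomial in $H,\mathcal E,|\mathcal A|$ and $1/\varepsilon$. Polynomially many episodes therefore suffice whenever the regression problems are learnable at a polynomial rate. Like Bellman completeness for fitted Q-iteration, that learnability is an assumption on the function class.

### 4.2 Memories of Limited Length

**Theorem 2.** Suppose episodes have exactly $H$ steps. Let $1\le n\le H$, $C\ge1$ and $0<\varepsilon\le1$. There is an algorithm with window $n$ that uses
$$O\Big(\frac H\varepsilon\sqrt{\frac{C\log(n+1)}{n}}\Big)$$
rounds and achieves $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi$ with $C^\pi\le C$. It needs only inverse-polynomial accuracy.

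### 4.3 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Consider any in-sample regression algorithm with $R\ge1$ rounds and tolerance $\eta\in(0,1)$. It may know the dynamics and the law of the logged state-action sequences. Put $\ell=\log(8/\eta)$.

In each case below, there are an MDP with deterministic transitions, three actions and horizon at most $H$, a covered policy $\pi$, and valid answers, such that the expectation of $J(\pi)-J(\hat\pi)$ exceeds $\varepsilon$.

**(a)** Let $\mathcal E\ge6$, $0<\varepsilon\le1/128$ and
$$R\le c\min\Big\{\frac1\varepsilon\sqrt{\frac{\mathcal E}{\ell}},\ \frac H\ell\Big\}.$$
Here $\mathcal E(\pi)\le\mathcal E$.

In the remaining cases, $\varepsilon=1/128$ and $\pi$ is optimal.

**(b)** The algorithm has window $n\le H$, and $R\le cH/(\sqrt{n\ell/C}+\ell)$ with $C\ge9$. Here $C^\pi\le C$.

**(c)** The algorithm is future-only, and $R\le cH/\ell$. Here $C^\pi\le12$.

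**(d)** The data may come from a mixture of three Markov policies, and $R\le cH$. Here $C^\pi\le9$.

Under Definition 1, fitted Q-iteration over the supported actions succeeds in $H$ rounds. Hence, for sufficiently small inverse-polynomial tolerance, Corollary 1 and part (a) give the round complexity
$$\tilde\Theta\big(\min\{H,\ \sqrt{\mathcal E}/\varepsilon\}\big).$$
Part (b) matches Theorem 2 up to logarithms when $C\le n$ and $\varepsilon$ is constant. Part (c) shows that no choice of expectile, rollout length or trace lets VEM reach this speed. Part (d) shows that the Markov assumption on the behavior cannot be dropped.

### 4.4 Toy Example

All four lower bounds use a ring of circumference proportional to $H$, with a rewarding arc. The behavior starts at a uniform position and walks randomly. The optimal policy walks straight to the arc. It is well covered, because the behavior's position stays uniform.

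A symmetric walk spreads over about $\sqrt H$ positions, so each round carries news of the reward only that far. Crossing the ring takes about $\sqrt H$ rounds.

Now give the walk a drift, and consider states downstream of the arc. Their futures almost never go more than $O(\ell)$ positions upstream, so future-only methods need about $H/\ell$ rounds. The pasts of downstream states do come from upstream, and TEM makes use of this.

## 5 Related Work

**Episodic Memory and Multi-Step Backups.** VEM builds on the implicit planning of Hu et al. (2021). Retrace (Munos et al., 2016), Highway RL (Wang et al., 2024), and the methods of Xu et al. (2026) and Yang et al. (2026) also use long returns. Their speed-ups depend on how long logged segments remain close to the target policy or to optimal. Rowland et al. (2020) frame the trade-off among contraction, bias and variance. Jeon & Lee (2026) obtain logarithmic depth for values along logged routes, and use $n$-step propagation to combine routes. Goyal & Grand-Clément (2023) accelerate policy evaluation for reversible chains. We know of no earlier in-sample algorithm proved to need polynomially fewer than $H$ rounds under single-policy concentrability.

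**Offline RL with Occupancy Ratios.** Lee et al. (2021) and Zhan et al. (2022) optimize occupancy ratios subject to one-step flow constraints. Average-DICE (2025) regresses on products of action ratios. Lemma 1 is the adjoint form of the performance difference lemma (Kakade & Langford, 2002). Its infinitesimal version is the log-density gradient formula of Morimura et al. (2010).

**Techniques.** Lemma 3 uses a forward–backward martingale decomposition in the manner of Lyons & Zheng (1988). The iteration combines optimistic exponential weights (Rakhlin & Sridharan, 2013) with a proximal step, as in Chambolle & Pock (2011). The lower bounds combine locality arguments (Linial, 1992) with statistical queries (Kearns, 1998). Shihab (2026) applies locality to distributed dynamic programming.

## 6 Conclusion

Episodic memory gives a quadratic reduction in the bootstrapping depth of offline RL, even when the policy must be stitched at every step. Up to logarithms, no in-sample regression algorithm does better, and reaching this depth requires targets that read the past. Our results concern the number of rounds. We have not optimized the sample complexity or tested TEM empirically.

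## A Proofs

### A.1 Proof of Lemma 1

For any reward function $f$, the behavior advantage is $\Pi Gf$. Summing it along an episode of $\pi$ and telescoping gives the performance difference identity
$$\langle w^\pi-1,f\rangle=\langle w^\pi,\Pi Gf\rangle .$$
The right side equals $\langle G^*\Pi w^\pi,f\rangle$, and $f$ is arbitrary. ∎

### A.2 Proof of Lemma 2

Let $V=V^{\hat\pi}$ and $A=Q^{\hat\pi}-V$. Telescoping along behavior episodes gives
$$GA=Gr-V,\qquad \langle1,A\rangle=\langle1,r\rangle-J(\hat\pi).$$
Both $A$ and $GA$ take values in $[-1,1]$, so both have norm at most $\sqrt H$. Since $x$ is centered, $\langle x,V\rangle=0$. Hence
$$\langle w_x,A\rangle=\langle1,A\rangle+\langle x,Gr\rangle=\langle w_x,r\rangle-J(\hat\pi).$$
The errors contribute
$$|\langle\hat w-w_x,A\rangle|\le|\langle e_1,GA\rangle|+|\langle e_2,A\rangle|\le2H\eta .$$

The increment $m_h-m_{h-1}$ is nonnegative and depends only on $z_1,\dots,z_h$. By the Markov property,
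$$\mathbb E\sum_t m_tA(z_t)=\mathbb E\sum_h(m_h-m_{h-1})(GA)(z_h)\ge-\mathbb E[m_T].$$
Adding the last three displays gives
$$\mathbb E\sum_tW_tA(z_t)\ge\langle w_x,r\rangle-J(\hat\pi)-\mathbb E[m_T]-2H\eta .$$

On the other hand, $\sum_a\hat\phi_a(s)A(s,a)=0$ by the definition of $\hat\pi$. So the left side equals $\sum_sd(s)\sum_a(\phi_a-\hat\phi_a)(s)A(s,a)$, which is at most $H\eta$ by (2). ∎

### A.3 Proof of Lemma 3

Write $S_f=\sum_tf(z_t)$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable.

**A moment bound.** We claim that
$$\|S_{|f|}\|_2\le2\sqrt H\|f\|. \tag{3}$$
For finite horizon, this follows from Cauchy–Schwarz.

In the discounted setting, let $Pf(z)=\mathbb E[f(z_{t+1})\mathbf 1\{T>t\}\mid z_t=z]$. Then $(Pf)^2\le\gamma P(f^2)$ and $\langle1,P(f^2)\rangle\le\|f\|^2$, so $\|P\|\le\sqrt\gamma$. Thus $G=\sum_{k\ge0}P^k$ has norm at most $1/(1-\sqrt\gamma)\le2H$. Therefore $\mathbb E S_{|f|}^2\le2\langle|f|,G|f|\rangle\le4H\|f\|^2$.

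**A backward martingale.** Let $\mathcal G_j$ be generated by the last $j$ state-action pairs of the episode, padded with blanks if $T<j$. These $\sigma$-fields increase with $j$, so $U_j=\mathbb E[S_f\mid\mathcal G_j]$ is a martingale.

Fix a string $\zeta=(\zeta_1,\dots,\zeta_j)$ without blanks. Let $q(\zeta)$ be the probability that an episode currently at $\zeta_1$ follows $\zeta$ and then ends. Sum over the time at which this suffix starts, and use the Markov property. The episode ends in $\zeta$ with probability $d(\zeta_1)q(\zeta)$, and
$$\mathbb E\Big[\mathbf 1\{\text{ends in }\zeta\}\sum_{h\le T-j+1}f(z_h)\Big]=\sum_t\mathbb E\Big[\mathbf 1\{z_t=\zeta_1\}\sum_{h\le t}f(z_h)\Big]q(\zeta)=d(\zeta_1)(G^*f)(\zeta_1)q(\zeta).$$
It follows that, for all $t\le T$,
$$(G^*f)(z_t)=U_{T-t+1}-\sum_{h>t}f(z_h). \tag{4}$$

**The three inequalities.** Doob's inequality gives $\|\sup_j|U_j|\|_2\le2\|S_f\|_2$. With (3) and (4), this yields $\|G^*f\|_{\max}\le3\|S_{|f|}\|_2\le6\sqrt H\|f\|$.

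For centered $x$, the sums $M_t=\sum_{h\le\min(t,T)}x(z_h)$ form a martingale in forward time, and $\|S_x\|_2=\|x\|$. Equation (4) becomes
$$(G^*x)(z_t)=U_{T-t+1}+M_t-S_x .$$
Applying Doob's inequality to both martingales gives $\|G^*x\|_{\max}\le(2+2+1)\|x\|$.

Finally, $x(z_h)$ has mean zero given the earlier steps. So $\langle x,Gf\rangle=\mathbb E[S_xS_f]\le2\sqrt H\|x\|\|f\|$. Taking $x=\Pi Gf$ proves the last claim. ∎

### A.4 An Optimization Lemma

We state the analysis of the iteration in a form that serves both upper bounds.

**Lemma 4.** Let $X$ be a Euclidean space and $F:X\to\mathbb R$ an affine function. For each episode and each $j$ in a finite set, let $c_j:X\to\mathbb R^{n_j}$ be affine. Assume
$$\sum_j\mathbb E\|c_j(x)-c_j(x')\|_\infty^2\le\kappa\|x-x'\|^2,\qquad\sum_j\mathbb E\log n_j\le\Lambda .$$
For episode-dependent probability vectors $p_j$, put $\mathcal L(x,p)=F(x)+\sum_j\mathbb E[p_j\cdot c_j(x)]$. Let $\beta=\lambda K/(2\kappa)$ and $x^0=0$. For $k=1,\dots,K$, let
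$$p_j^k=\mathrm{softmax}\Big(-\beta\Big(\hat c_j^{k-1}+\sum_{i=1}^{k-1}\hat c_j^i\Big)\Big),\qquad x^k=\frac{Kx^{k-1}+g^k/\lambda}{K+1}.$$
Suppose that $g^k\in X$ and the estimates $\hat c_j^k$, including those for $k=0$, satisfy
$$\|g^k-\nabla_x\mathcal L(\cdot,p^k)\|\le\sigma,\qquad\sum_j\big(\mathbb E\|\hat c_j^k-c_j(x^k)\|_\infty^2\big)^{1/2}\le\xi .$$
Let $\bar x$ and $\bar c_j$ be the averages of $x^k$ and $\hat c_j^k$ over $1\le k\le K$. Put $Z=F(\bar x)+\sum_j\mathbb E\min\bar c_j$, where the minimum is over coordinates. Then, for every $x$ with all $c_j(x)\ge0$ almost surely,
$$F(x)-Z\le\lambda\|x\|^2+\frac{2\kappa\Lambda}{\lambda K^2}+\frac{\sigma^2}{2\lambda}+\frac{2\lambda K\xi^2}{\kappa}+\xi .$$

*Proof.* Put $D=\sum_k\|x^k-x^{k-1}\|^2$.

**The update of $p$.** Fix an episode and $j$, and drop $j$ from the notation. Let $\Phi(v)=-\beta^{-1}\log\sum_ie^{-\beta v_i}$, $S^k=\sum_{i=1}^k\hat c^i$ and $v^k=S^{k-1}+\hat c^{k-1}$. Then $p^k=\nabla\Phi(v^k)$. Concavity and Hoeffding's lemma give, respectively,
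$$\Phi(S^{k-1})\le\Phi(v^k)-p^k\cdot\hat c^{k-1},$$
$$\Phi(S^k)\ge\Phi(v^k)+p^k\cdot(\hat c^k-\hat c^{k-1})-\tfrac\beta2\|\hat c^k-\hat c^{k-1}\|_\infty^2 .$$
Subtract and sum over $k$. Since $\Phi(S^K)\le K\min\bar c$ and $\Phi(0)=-\beta^{-1}\log n$,
$$\sum_kp^k\cdot\hat c^k\le K\min\bar c+\frac{\log n}\beta+\frac\beta2\sum_k\|\hat c^k-\hat c^{k-1}\|_\infty^2 .$$
The assumptions imply $\sum_j\mathbb E\|\hat c_j^k-\hat c_j^{k-1}\|_\infty^2\le2\kappa\|x^k-x^{k-1}\|^2+8\xi^2$. Summing over $j$ and taking expectations therefore gives
$$\sum_k\mathcal L(x^k,p^k)\le KZ+K\xi+\frac\Lambda\beta+\beta\kappa D+4\beta K\xi^2. \tag{5}$$

**The update of $x$.** We have $g^k=\lambda x^k+\lambda K(x^k-x^{k-1})$. Expanding squares,
$$\langle g^k,x-x^k\rangle\le\frac\lambda2\big(\|x\|^2-\|x-x^k\|^2\big)+\frac{\lambda K}2\big(\|x-x^{k-1}\|^2-\|x-x^k\|^2-\|x^k-x^{k-1}\|^2\big).$$
Replacing $g^k$ by the exact gradient adds at most $\frac{\sigma^2}{2\lambda}+\frac\lambda2\|x-x^k\|^2$. The function $\mathcal L$ is affine in $x$, and $\mathcal L(x,p^k)\ge F(x)$. Summing over $k$ gives
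$$KF(x)-\sum_k\mathcal L(x^k,p^k)\le\lambda K\|x\|^2+\frac{K\sigma^2}{2\lambda}-\frac{\lambda K}2D. \tag{6}$$

Add (5) and (6). The terms in $D$ cancel because $\beta\kappa=\lambda K/2$. Dividing by $K$ finishes the proof. ∎

### A.5 Proof of Theorem 1 and Corollary 1

Apply Lemma 4 with $X$ the space of centered functions, $F(x)=\langle w_x,r\rangle$, and the single vector
$$c(x)=(0,w_x(z_1),\dots,w_x(z_T)).$$
Lemma 3 gives $\kappa=25$, and Jensen's inequality gives $\Lambda=\log(H+1)$. Algorithm 1 is the iteration of Lemma 4 with
$$x^k=\Pi u^k,\qquad g^k=\Pi\hat Q^k,\qquad\hat c^k=(0,\hat w^k(z_1),\dots,\hat w^k(z_T)).$$

Let $b^k=\mathrm{Reg}[p_t^k\mid z]$. Then $\mathcal L(x,p^k)=\langle w_x,r+b^k\rangle$, whose gradient on $X$ is $\Pi G(r+b^k)$. By Lemma 3, $g^k$ differs from this gradient by at most
$$2\sqrt H\|\hat b^k-b^k\|+\sqrt H\eta\le3\delta .$$
So we may take $\sigma=3\delta$.

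Steps 3 and 4 give $\hat w^k=w_{x^k}+G^*e_1^k+e_2^k$ with $\|e_1^k\|,\|e_2^k\|\le\sqrt H\eta$. By Lemma 3 and the inequality $\|f\|_{\max}\le\|f\|$, we may take $\xi=7\delta$.

The average $\hat w$ has the form required by Lemma 2, with $x=\bar x$. Also $\min\bar c=-m_T$. Hence $J(\hat\pi)\ge Z-3\delta$.

By Lemma 1, the comparator $x=\Pi w^\pi$ satisfies $c(x)\ge0$, $F(x)=J(\pi)$ and $\|x\|^2=\mathcal E(\pi)$. Lemma 4 now gives the theorem, since $9/2\le5$ and $98/25\le4$.

For the corollary, note that $\Lambda\ge1$ and $K\le31\sqrt{\mathcal E\Lambda}/\varepsilon$. Then
$$\lambda\mathcal E=\frac\varepsilon4,\qquad\frac{50\Lambda}{\lambda K^2}\le\frac{2\varepsilon}9,\qquad\frac{5\delta^2}\lambda\le\frac\varepsilon{80},\qquad4\lambda K\delta^2\le\frac{31\varepsilon}{1600},\qquad10\delta\le\frac\varepsilon4 .$$
These sum to less than $\varepsilon$. ∎

### A.6 Proof of Theorem 2

**Blocks.** Split time into $B=\lceil H/n\rceil$ consecutive blocks $I_j$ of length at most $n$, with first steps $t_j$. Call $t_2,\dots,t_B$ the boundary times. Let $X$ consist of the functions that are centered at all other times. For $x\in X$, define
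$$w_x(z_t)=\mathbb E\Big[1+\sum_{h=t_j}^tx(z_h)\,\Big|\,z_t\Big]\qquad(t\in I_j),$$
$$D_x(s_{t_j})=\mathbb E\Big[x(z_{t_j})-\sum_{h\in I_{j-1}}x(z_h)\,\Big|\,s_{t_j}\Big]\qquad(j\ge2).$$
With the convention $w_x(z_0)=1$, the Markov property gives
$$\mathbb E[w_x(z_t)-w_x(z_{t-1})\mid s_t]=\begin{cases}D_x(s_t)&\text{at boundary times,}\\0&\text{otherwise.}\end{cases} \tag{7}$$

**The comparator.** Let $x^\pi$ be the orthogonal projection of $w^\pi-1$ onto $X$. It equals $w^\pi-1$ at boundary times and $\Pi w^\pi$ elsewhere. Lemma 1 and the Markov property give $w_{x^\pi}=w^\pi$ and $D_{x^\pi}=0$. Also $\|x^\pi\|^2\le\|w^\pi-1\|^2\le CH$.

**The iteration.** Apply Lemma 4 with $F(x)=\langle w_x,r\rangle$ and two kinds of vectors:

- $(0,(w_x(z_t))_{t\in I_j})$ for each block;
- $(D_x(s_{t_j}),-D_x(s_{t_j}))$ for each boundary.

Within a block, the partial sums of $x$ form a martingale whose final second moment is $\sum_{t\in I_j}\mathbb E\,x(z_t)^2$. So the proof of Lemma 3 applies to each block, and the first kind contributes $25$ to $\kappa$. The second kind contributes at most $4$, by Jensen's inequality and $(a-b)^2\le2a^2+2b^2$. Thus we may take $\kappa=29$ and $\Lambda=B\log(2n+2)$.

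Given the probability vectors, let $b$ be the regression on $z$ of the weights of the first kind. Let $y_j(s_{t_j})$ be the first weight minus the second weight at boundary $j$, with $y_1=y_{B+1}=0$. The gradient is the projection onto $X$ of the regression of the targets
$$\sum_{h\in I_j,\,h\ge t}(r+b)(z_h)-y_{j+1}(s_{t_{j+1}})+\mathbf 1\{t=t_j\}\,y_j(s_t),\qquad t\in I_j .$$
As in Algorithm 1, an iteration takes four rounds. They fit the bonus, these targets, the baseline (set to zero at boundary times), and finally $w$ and $D$ together. Each has window $n$. We start from $\hat w^0=1$ and $\hat D^0=0$.

**The policy.** Use (1) and (2) with the averaged $\hat w$, restarting $m$ from zero in each block. Let $V$ and $A$ be as in A.2. Summation by parts and (7) give
$$\langle w_{\bar x},A\rangle=F(\bar x)-J(\hat\pi)-\sum_{j\ge2}\mathbb E[D_{\bar x}(s_{t_j})V(s_{t_j})].$$
Given $z_h$, the expected sum of $A$ from $h$ to the end of its block telescopes and is at least $-1$. As in A.2, it follows that
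$$\mathbb E\sum_{t\in I_j}m_tA(z_t)\ge-\mathbb E[m_{\max I_j}].$$

At each time step, the $L^2$ errors in $\hat w$, in $\hat D$ and in the gradient are at most $2H\eta$. Indeed, each comes from two fits, and the per-step errors of one fit sum to at most $H\eta$. Hence $\sigma,\xi\le4H^2\eta$. Repeating the last step of A.2, with $|V|\le1$, gives $J(\hat\pi)\ge Z-5H^2\eta$.

Take $\lambda=\varepsilon/(4CH)$ and $K=\lceil32\sqrt{CH\Lambda}/\varepsilon\rceil$. The first two terms in Lemma 4 total at most $\varepsilon/2$. For inverse-polynomial $\eta$, so do all the error terms. The targets are polynomially bounded as in Remark 2, and $4K+1$ has the stated order. ∎

### A.7 Proof of Theorem 3

**The instances.** Let $L\le H-1$ be a positive multiple of four. The MDP consists of $N$ disjoint copies of a ring $\mathbb Z_{4L}$. Copy $i$ has a hidden sign $\theta_i\in\{\pm1\}$, which affects only rewards. An episode starts in a uniform copy, at a uniform position $y$. The actions are $-1,0,+1$.

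The first action selects a *lane* and leaves the position unchanged. Then come $L$ walking steps, in which action $a$ adds $a$ to the position. States record the copy, time, position and chosen lane.

Let $\Gamma=\{0,\dots,L\}$. Call a start *critical* if $-L/2\le y<-L/4$. This has probability $1/16$. For a critical start, put $v(y)=1-|y|/L\ge1/2$. The rewards in copy $i$ are:

- In lane $\theta_i$, each walking step taken from a position in $\Gamma$ pays $1/L$.
- Choosing lane $0$ pays $v(y)/2$ at a critical start and $1$ at any other start.
- All other rewards are zero.

Every total reward is at most $1$. From a critical start, the best return is $v(y)$, obtained by choosing lane $\theta_i$ and always moving right.

The behavior chooses a uniform lane. Except in case (d), it then takes independent actions with a law $\nu$, specified below. Put $q=\nu(+1)$. At every time, the position is uniform and independent of the lane and of all the actions.

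**The comparator.** Let $J_0$ be the value of always choosing lane $0$, and let $\alpha=128\varepsilon\le1$. At a critical start, with probability $\alpha$, the policy $\pi$ chooses lane $\theta_i$ and moves right. In all other cases it chooses lane $0$ and then takes independent actions with law $\nu$. Therefore
$$J(\pi)\ge J_0+\alpha/64=J_0+2\varepsilon,$$
and $\pi$ is optimal when $\alpha=1$.

The ratio $w^\pi$ is at most $3$ at the first step and in lane $0$. It is at most $3\alpha/q$ in lane $\theta_i$, where $\pi$ spends $\alpha L/16$ steps in expectation. In lane $0$, we have $\Pi w^\pi=0$. Hence
$$C^\pi\le\max\{3,3\alpha/q\},\qquad\mathcal E(\pi)\le3+\frac{3\alpha^2L}{16q}. \tag{8}$$

**Hiding the signs.** Suppose there are sets of states $B_0\supseteq\dots\supseteq B_R$ with three properties.

1. Rewards at states of $B_0$ do not depend on $\theta$.
2. Given any $z_t=(s,a)$ with $s\in B_{k+1}$, all states that a target at time $t$ may read lie in $B_k$, with probability at least $1-\eta/2$.
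3. $B_R$ contains all critical starts.

We show that the algorithm then fails. Fix its internal randomness and draw $\theta$ uniformly. We construct answers that keep three invariants after round $k$:

- Scalar answers, and therefore all requests, do not depend on $\theta$.
- Fits on copy $i$ depend only on $\theta_i$.
- Fits on $B_k$ do not depend on $\theta$.

Consider a regression in round $k+1$. On $B_{k+1}$ in copy $i$, return the exact regression function that would arise if $\theta_i=+1$. Elsewhere, return the true exact regression function. By properties 1 and 2, the targets at a point of $B_{k+1}$ agree under the two signs with probability at least $1-\eta/2$. They lie in $[-1,1]$, so this answer is valid.

For a scalar request, return the average of its true value over $\theta$. The true value has the form $N^{-1}\sum_i\psi_i(\theta_i)$ with $|\psi_i|\le1$. By Hoeffding's inequality, this answer is invalid with probability at most $2e^{-N\eta^2/2}$. Choose $N$ so that all scalar answers are valid with probability at least $1-\varepsilon/2$. If one would be invalid, switch to exact answers from that point on.

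Under the constructed answers, the lane probabilities at a critical start do not depend on $\theta$. The value of that start, averaged over $\theta$, is therefore at most $v(y)/2$. Every other start has value at most $1$. Allowing for the switch, the expectation of $J(\hat\pi)$ is at most $J_0+\varepsilon/2$.

This holds for every value of the internal randomness. So for some fixed $\theta$, the expected gap to $\pi$ is at least $3\varepsilon/2$. It remains to construct the sets $B_k$.

**Symmetric walks.** Let $\nu(\pm1)=q\le1/3$ and $\nu(0)=1-2q$. Conditionally on $z_t$, the other walking actions are still independent with law $\nu$. Bernstein's maximal inequality for their partial sums gives
$$\Pr\Big(\max_{m\le n}|S_m|\ge u\Big)\le2\exp\Big(-\frac{u^2}{4qn+2u/3}\Big)\le2e^{-\ell}\qquad\text{for }u=2\sqrt{qn\ell}+\ell .$$
Apply this in both time directions, and allow one unit for the conditioned action. With probability at least $1-\eta/2$, all positions within $n$ steps of time $t$ are within
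$$\Delta=2\sqrt{qn\ell}+2\ell$$
of the current position.

Let $B_k$ be the states whose position is at distance greater than $k\Delta$ from $\Gamma$. Properties 1 and 2 hold. Property 3 holds if
$$R\Delta\le L/4. \tag{9}$$

**Case (a).** Put $E_0=\mathcal E/(6144\varepsilon^2)$. Let $L$ be the largest multiple of four not exceeding $\min\{H-1,E_0/3\}$. Use the symmetric walk with $q=L/E_0$ and $n=L$, so that the window is the whole episode. By (8), $\mathcal E(\pi)\le3+\mathcal E/2\le\mathcal E$. Condition (9) holds if
$$R\le\tfrac1{16}\min\{\sqrt{E_0/\ell},\ L/\ell\}.$$
The hypothesis gives $1\le R\le79c\sqrt{E_0/\ell}$, and hence also $R\le R^2\le(79c)^2E_0/\ell$. It further gives $R\le cH/\ell$. For small $c$, both $H$ and $E_0$ are then large, so $L\ge\min\{H,E_0\}/8$ and the required inequality follows.

In the remaining cases, let $L$ be the largest multiple of four not exceeding $H-1$. For small $c$, the hypotheses and $R\ge1$ imply $L\ge H/2$.

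**Case (b).** Use the symmetric walk with $q=3/C$. Then (8) gives $C^\pi\le C$, and the hypothesis implies (9).

**Case (c).** Let $\nu(-1)=1/2$ and $\nu(0)=\nu(+1)=1/4$, so that $C^\pi\le12$. The process $2^{S_m}$ is a nonnegative martingale. So the walk ever rises by $u$ or more with probability at most $2^{-u}$.

Put $\Delta=\lceil\log_2(2/\eta)\rceil+1\le2\ell$. On states reachable from a critical start, read the position as an integer in $[-3L/2,L)$. Let $B_k$ be the set of these states with position less than $-k\Delta$. Property 1 holds, and property 2 holds for future-only targets. The hypothesis implies (9), and hence property 3.

**Case (d).** After choosing its lane, the behavior repeats a uniformly chosen cyclic shift of $(+1,0,-1)$. This is a mixture of three Markov policies. Its occupancy equals that of the walk with uniform $\nu$, so $C^\pi\le9$. All positions in an episode are within distance one of each other. The sets used for symmetric walks therefore work with $\Delta=1$, and $R\le cH$ implies (9). ∎
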